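# One Threshold Is Enough: Learning Deep ReLU Networks from One-Bit Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filtered PCA algorithm of Chen, Klivans and Meka finds the relevant subspace of a ReLU network one direction at a time. Its first round uses a single matrix, the second moment of the Gaussian inputs whose label exceeds a threshold. We show that this matrix already contains *every* direction, for every bias-free network and all but finitely many thresholds. With biases, it contains every direction on which the thresholded label depends. We also prove a quantitative version for Lipschitz networks that needs no bound on the weights or their conditioning.

This gives algorithms for deep ReLU *classifiers*, which in the worst case include parities and have statistical query complexity $d^{\Omega(k)}$. For any fixed size, one PCA followed by a low-dimensional regression learns them in time $\tilde O(d^2)\,\mathrm{poly}(1/\varepsilon)$, once the output bias alone is randomly perturbed. For bias-free networks, an adaptive variant achieves this at every nonzero threshold, with no perturbation.

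Our main tool is a quantitative independence theorem for the Gaussian masses of the faces of a moving polyhedron.

## 1 Introduction

The objects of this paper are the following.

**Definition 1.1.** A *ReLU network of size $S$* is a function $F:\mathbb R^d\to\mathbb R$ obtained by alternating affine maps with the entrywise activation $\phi(z)=\max(z,0)$, using $S$ hidden units in total. It is *bias-free* if the maps are linear. Its *relevant subspace* $V$ is the span of its gradients, and $k\le S$ is a known upper bound on $\dim V$. For $x\sim\mathcal N(0,\mathrm{Id})$ and $t\in\mathbb R$, put
$$Y_t=\mathbb 1[F(x)>t],\qquad \mathbf M_t=\mathbb E\big[Y_t\,(xx^\top-\mathrm{Id})\big].$$
Let $V_t\subseteq V$ be the smallest subspace such that $Y_t$ is almost surely a function of $\Pi_{V_t}x$.

The function $|F|$ is a network of size $S+2$ with the same relevant subspace, so this definition covers the filter $\mathbb 1[|F|>\tau]$ of [CKM20].

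**What does a single filter see?** For bias-free $F$ and large $\tau$, Chen, Klivans and Meka [CKM20] show that the filtered matrix has positive trace, which yields one direction of $V$. They note that it is unclear whether it yields more. They then bypass the issue by fitting a network on the directions found so far and filtering on the residual. We ask exactly which directions the original matrix sees, and what can be learned from the single bit it uses.

**Theorem 1.2.** For every ReLU network, $\operatorname{range}\mathbf M_t=V_t$ for all but finitely many $t$. If $F$ is bias-free, then $\mathbb E[\mathbb 1[|F(x)|>\tau](xx^\top-\mathrm{Id})]$ has range $V$ for all but finitely many $\tau>0$.

A quantitative version has to discount directions that barely affect the label. Let $\gamma$ be the Gaussian density, let $\partial_t$ be the essential boundary of $\{F>t\}$, and let $\nu$ be its inward unit normal. Define
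$$\mathbf \Sigma_t=\int_{\partial_t}\nu\nu^\top\gamma .$$
Then $v^\top\mathbf \Sigma_tv$ measures how much of the decision boundary faces in the direction $v$.

**Theorem 1.3 (Main).** There is $E=2^{O(k^2S)}$ such that the following holds for every $1$-Lipschitz network of size $S$ and every $0<\eta\le 1/2$. For all $t$ outside a set of Lebesgue measure at most $\eta$,
$$\mathbf \Sigma_t\ \preceq\ \eta\,\mathrm{Id}+\eta^{-E}\,\mathbf M_t^2 .$$

Appendix A shows that these theorems are sharp in three ways.

- Exceptional thresholds $\tau>0$ do occur for bias-free networks.
- Homogeneity and a Lipschitz bound are not enough. Without piecewise linearity, *every* threshold can miss a direction.
- The exponent must be $2^{\Omega(S)}$ already for $k=1$. So for fixed $k$ the best exponent is $2^{\Theta(S)}$.

**Learning ReLU classifiers.** Suppose that we observe only $(x,Y_t)$ and want to predict $Y_t$. In the worst case this is hard.

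**Example 1.4.** Let $F_1=x_1$ and $F_j=\frac12(|F_{j-1}+x_j|-|F_{j-1}-x_j|)$. Then $F_k=\operatorname{sgn}(x_1\cdots x_k)\min_{i\le k}|x_i|$ is a bias-free $1$-Lipschitz network, and $Y_0$ is a parity. Its Hermite coefficients of degrees $1,\dots,k-1$ vanish. Statistical query and low-degree methods therefore need $d^{\Omega(k)}$ resources to learn its rotations [DIKZ25, DLB25].

Perturbing one scalar removes every obstruction of this kind. Below, $\varepsilon,\delta,\ell,\tau\in(0,1]$, and other Lipschitz constants are handled by rescaling.

**Theorem 1.5.** Let $F$ be any $1$-Lipschitz network of size $S$, and draw $t$ once from a density bounded by $1/\ell$. Put $\mathcal T=(2/(\varepsilon\delta\ell))^{2^{O(k^2S)}}$. From $d\,\mathcal T$ samples $(x,Y_t)$, one PCA followed by a $k$-dimensional regression outputs a classifier of error at most $\varepsilon$. The running time is $\tilde O(d^2)\,\mathcal T$, and the success probability, including the draw of $t$, is at least $1-\delta$.

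For the bias-free networks of [CKM20], zero is the only hard threshold.

**Theorem 1.6.** Let $F$ be any bias-free $1$-Lipschitz network of size $S$, and let $|t|\ge\tau$. Put $\mathcal T=(2/(\varepsilon\delta\tau))^{2^{O(S)}}$. Then $Y_t$ can be learned to error $\varepsilon$, with probability $1-\delta$, from $d\,\mathcal T$ samples $(x,Y_t)$ in time $\tilde O(d^2)\,\mathcal T$.

Finally, the outer loop of filtered PCA is not needed for the original regression problem.

**Corollary 1.7.** Let $F$ be a bias-free $1$-Lipschitz network of size $S$. One PCA on $d\,(2/(\varepsilon\delta))^{2^{O(k^2S)}}$ samples $(x,\mathbb 1[|F(x)|>\tau])$, for a single random $\tau$, returns with probability $1-\delta$ a $k$-dimensional subspace $W$ such that $\mathbb E\,(F-\mathbb E[F\mid\Pi_Wx])^2\le\varepsilon$.

### 1.1 Prior Work on Recovering the Relevant Subspace

**Real-valued labels.** Filtered PCA originates in [CM20]. Diakonikolas, Iakovidis, Kane and Ren [DIKR25] extend the result of [CKM20] to all homogeneous Lipschitz multi-index models, in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(k/\varepsilon)}$. Damian, Lee and Bruna [DLB25] show that networks with biases have generative leap at most two. This gives subspace recovery from $O(d)$ samples, with a constant that depends on the network.

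All of these algorithms are sequential and use real-valued labels. Corollary 1.7 uses one round and one bit per example, and its cost is polynomial in $1/\varepsilon$. Our dependence on $S$ is doubly exponential, which is worse than in [CKM20, DIKR25], and our classifiers are improper.

**Binary labels.** The general algorithm of Klivans, O'Donnell and Servedio [KOS08] learns fixed-size ReLU classifiers in time $d^{\mathrm{poly}(1/\varepsilon)}$. Vempala [Vem10] showed that PCA finds the relevant subspace of a *convex* set, because conditioning on such a set shrinks variances. Our sets are not convex, and the contributions of their pieces can cancel.

Diakonikolas, Iakovidis, Kane and Zarifis [DIKZ25] give an iterative learner under a hypothesis on conditional moments. They verify the hypothesis for multiclass linear classifiers and intersections of halfspaces. The algorithm in Theorem 1.6 follows their template, and the new part is the proof that the required moments are large. We know of no earlier learner for general deep ReLU classifiers whose running time is a fixed polynomial in $d$ under either of our assumptions.

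### 1.2 Other Related Work

**Inverse regression.** The matrix $\mathbf M_t$ is a two-slice relative of sliced average variance estimation [CW91], which can miss directions for general links [YXKH23]. Sharp sample thresholds for weak recovery by spectral methods are studied in [KMP26]. Our question is whether the population matrix has full rank.

**Gaussian polyhedral integrals.** For polyhedra in general position, the differential equation (3) below is a form of Koyama's Pfaffian system [Koy13]. Our use of it was suggested by the linear independence of iterated integrals [Che77]. Studying the span of the successive derivatives of a linear form is an idea from Shidlovskii's lemma in transcendence theory [Shi89]. We do not use either result.

## 2 Proof Overview

**A matrix pencil.** Two integrations by parts give $\mathbf M_t=t\mathbf A(t)+\mathbf B(t)$. The matrix $\mathbf A(t)$ comes from the motion of the decision boundary. Every part of the boundary moves inward as $t$ grows, so $\mathbf A(t)$ is positive definite on $V_t$. We have no control over the sign of $\mathbf B(t)$. If both matrices were constant, the determinant on $V_t$ would be a polynomial with leading coefficient $\det\mathbf A>0$, and we would be done.

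**Treating $t$ as a free variable.** The entries of $\mathbf A$ and $\mathbf B$ are linear combinations, with constant coefficients, of Gaussian masses of faces. We show that such functions cannot imitate the explicit factor $t$, just as $te^{-t^2}$ is not a finite combination of Gaussians and error functions. The reason is that face masses satisfy a triangular differential system with a special structure.

**Making this uniform.** Near-coincidences among the parameters of the system make a direct elimination unstable. We instead take the span of the successive derivatives of a putative relation. This span depends rationally on $t$, and we prove that it is nearly constant. Evaluating it at a very large $t$ then isolates the leading coefficient (Lemma 4.3). Faces that move too fast for this argument are far from the origin at most times, and can be discarded (Proposition 4.5).

**Every nonzero threshold.** For Theorem 1.6, the position along a ray in the subspace already found plays the role of $t$. Homogeneity now makes the *constant* coefficient of the pencil have positive trace, and the same proposition applies.

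## 3 Technical Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $s_r$ for the $r$-th largest singular value. The Gaussian density $\gamma$ is always that of the space under discussion.

### 3.1 Cells and Boundaries

The *cells* of $F$ are the closures of its full-dimensional activation regions. They tile the space, there are at most $2^S$ of them, and each is a polyhedron cut out by at most $S$ inequalities. On a cell $C$ we write $F(x)=\langle u_C,x\rangle+b_C$. For networks we set $N=2^{2S+1}$.

The distributional gradient of $Y_t$ is $\nu$ times surface measure on $\partial_t$. Hence $\operatorname{range}\mathbf \Sigma_t=V_t$. Since $\nabla^2\gamma=(xx^\top-\mathrm{Id})\gamma$, we also have $\mathbf M_t=\int_{\partial_t}\nu x^\top\gamma$.

The set $\partial_t$ lies in at most $N$ hyperplanes. On each of them, $\int\gamma\le1$ and $\int\langle u,x\rangle^2\gamma\le1$ for every unit vector $u$. By Cauchy–Schwarz,
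$$\operatorname{tr}\mathbf \Sigma_t\le N,\qquad \mathbf M_t^2\preceq N\mathbf \Sigma_t. \tag{1}$$
In particular $\operatorname{range}\mathbf M_t\subseteq V_t$. Directly from its definition, $\|\mathbf M_t\|_{\rm op}\le1$.

Both matrices can be computed in a copy of $\mathbb R^k$ containing $V$. If $F$ is $1$-Lipschitz and $F(0)=0$, then $|x|\ge|t|$ on $\partial_t$. Bounding $e^{-|x|^2/2}$ there by $e^{-t^2/4}e^{-|x|^2/4}$ gives
$$\operatorname{tr}\mathbf \Sigma_t\le N2^{k/2}e^{-t^2/4}\le N^2e^{-t^2/4}. \tag{2}$$

### 3.2 Estimation

**Fact 3.1** ([Ver10, MM15]). If $|f|\le1$, then $O((d+\log(1/\delta))/\lambda^2)$ samples estimate $\mathbb E[f(x)(xx^\top-\mathrm{Id})]$ within $\lambda$ in operator norm. For a symmetric matrix $\hat{\mathbf M}$, subspace iteration with $O(k\log(d/\delta))$ matrix-vector products finds a $k$-dimensional $W$ with $\|\hat{\mathbf M}\Pi_{W^\perp}\|_{\rm op}\le2s_{k+1}(\hat{\mathbf M})$. Each statement holds with probability $1-\delta$.

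For a subspace $W$, put $\Gamma(W)=\int_{\partial_t}|\Pi_{W^\perp}\nu|\,\gamma$.

**Fact 3.2** ([Pis86, KOS08]). We have $\mathbb E\,|Y_t-\mathbb E[Y_t\mid\Pi_Wx]|\le\sqrt{\pi/2}\;\Gamma(W)$. The squared Hermite coefficients of $Y_t$ of degree above $D$ sum to $O(N/\sqrt D)$.

The first statement is the Gaussian $L^1$ Poincaré inequality on the fibers of $\Pi_W$. The second holds for any set of Gaussian surface area at most $N$.

**Corollary 3.3.** Given $W$ with $\dim W\le k$ and $\Gamma(W)\le\varepsilon/16$, we can learn $Y_t$ to error $\varepsilon$, with probability $1-\delta$, from $(N/\varepsilon)^{O(k)}\log(2/\delta)$ samples.

*Proof.* Estimate the Hermite coefficients of $Y_t$ in the variables of $W$ up to degree $O(N^2/\varepsilon^2)$, by median of means. Each summand has variance at most $1$. By Fact 3.2, the resulting polynomial $g$ satisfies $\mathbb E(Y_t-g)^2\le\varepsilon/4$. Output $\mathbb 1[g>1/2]$. ∎

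### 3.3 Univariate Polynomials

For a polynomial $f=\sum_if_it^i$ with scalar or vector coefficients, let $\|f\|_T=\max_i\|f_i\|_\infty T^i$ and $\|f\|=\|f\|_1$.

**Fact 3.4.** Let $f,g$ be scalar polynomials of degree at most $q$.

1. $\|f'\|_T\le q\|f\|_T/T$, and $\|fg\|_T$ is within a factor $2^{O(q)}$ of $\|f\|_T\|g\|_T$.
2. For $0<\mu\le1/2$, we have $|f(z)|\ge\mu^q\|f\|$ for all $z\in[-1,1]$ outside a set of measure $8q\mu$.

*Proof.* The only nontrivial claim in part 1 is Gelfond's inequality. For part 2, write $f=c\prod(z-z_i)$, so that $\|f\|\le|c|\prod(1+|z_i|)$. We have $|z-z_i|\ge\mu(1+|z_i|)$ unless $|z_i|\le3$ and $|z-z_i|\le4\mu$. ∎

## 4 Moving Polyhedra and Face Systems

### 4.1 Basic Notions

Consider a finite family of full-dimensional polyhedra $P\subseteq\mathbb R^m\times\mathbb R$, and call the last coordinate *time*. We count $P$ as a face of itself, and treat faces of different polyhedra as distinct. A time is *critical* if some nonempty face lies entirely at that time. From now on, $\sigma$ ranges over the faces on which time is not constant.

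The slice of the affine hull of $\sigma$ at time $t$ is $p_\sigma(t)+L_\sigma$. Here $L_\sigma$ is a fixed linear space, and $p_\sigma(t)\perp L_\sigma$ is affine in $t$. Writing $\sigma_t$ for the slice of $\sigma$, define the *face mass*
$$G_\sigma(t)=\int_{\sigma_t}\gamma,\qquad\text{so that}\qquad 0\le G_\sigma(t)\le e^{-|p_\sigma(t)|^2/2}.$$
Put $\kappa_\sigma=\max_{|t|\le1}|p_\sigma(t)|$. This bounds both $|p_\sigma(0)|$ and $|\dot p_\sigma|$.

Write $\sigma'\lessdot\sigma$ when $\sigma'$ is a facet of $\sigma$. In that case $p_{\sigma'}=p_\sigma+h_{\sigma\sigma'}(t)\,\mathbf n_{\sigma\sigma'}$, where $h_{\sigma\sigma'}$ is affine and $\mathbf n_{\sigma\sigma'}\in L_\sigma$ is the outward unit normal to $L_{\sigma'}$.

At a noncritical time, a nonempty slice $\sigma_t$ meets the relative interior of $\sigma$. Its facets are therefore the nonempty $\sigma'_t$ with $\sigma'\lessdot\sigma$. Which slices are nonempty changes only at critical times.

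Now $G_\sigma$ is $e^{-|p_\sigma|^2/2}$ times a Gaussian integral over a polyhedron in $L_\sigma$ with fixed normals and offsets $h_{\sigma\sigma'}(t)$. Differentiating at a noncritical time gives
$$\dot G_\sigma=-\langle p_\sigma,\dot p_\sigma\rangle\,G_\sigma+\sum_{\sigma'\lessdot\sigma}\dot h_{\sigma\sigma'}G_{\sigma'},\qquad\text{where}\quad \dot h_{\sigma\sigma'}^2=|\dot p_{\sigma'}|^2-|\dot p_\sigma|^2. \tag{3}$$

Next apply the divergence theorem to $\nabla^2\gamma$ on $P_t$, and then to the tangential part of $\nabla\gamma$ on each facet. This gives
$$\int_{P_t}(xx^\top-\mathrm{Id})\gamma=-\sum_{\sigma\lessdot P}h_{P\sigma}(t)\,\mathbf n_{P\sigma}\mathbf n_{P\sigma}^\top\,G_\sigma+\sum_{\sigma'\lessdot\sigma\lessdot P}\mathbf n_{P\sigma}\mathbf n_{\sigma\sigma'}^\top\,G_{\sigma'}.$$
Summed over the family, the right side has the form
$$t\mathbf A(t)+\mathbf B(t),\qquad \mathbf A(t)=\sum_\sigma\mathbf A_\sigma G_\sigma(t),\qquad\mathbf B(t)=\sum_\sigma\mathbf B_\sigma G_\sigma(t). \tag{4}$$
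For a facet $\sigma\lessdot P$ with normal $\mathbf n$, we have $\mathbf A_\sigma=-\dot h_{P\sigma}\mathbf n\mathbf n^\top$ and $\mathbf B_\sigma=-h_{P\sigma}(0)\mathbf n\mathbf n^\top$. For every other face, $\mathbf A_\sigma=0$ and $\operatorname{tr}\mathbf B_\sigma=0$. All these matrices are constant, with norm at most $2+\kappa_\sigma$.

**Definition 4.1.** A *face system of height $Z$* is a real $n\times n$ matrix $\Omega(t)$ with diagonal entries $-(\alpha_it+\beta_i)$ and constant off-diagonal entries $c_{ij}$, such that
$$|\alpha_i|,|\beta_i|\le Z,\qquad c_{ij}^2\le\max(\alpha_j-\alpha_i,0).$$
For a row vector of polynomials $w$, let $\mathcal Dw=w'+w\Omega$. If $y'=\Omega y$, then $(wy)'=(\mathcal Dw)y$.

We order the indices so that $\alpha_i$ is nondecreasing, which makes $\Omega$ upper triangular. Equation (3) is a face system with $\alpha_\sigma=|\dot p_\sigma|^2$. If $y$ solves a face system of height $Z$, then $y^{\otimes r}$ solves its $r$-fold Kronecker sum, which is a face system of height $rZ$.

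**Lemma 4.2.** If $y$ solves a face system on an open interval, then $wy$ either vanishes identically there or has finitely many zeros.

*Proof.* Let $f$ be the first nonzero coordinate of $w$, say in position $i$, and let $Q=\alpha_it^2/2+\beta_it$. The row $\tilde w=f(\mathcal Dw+Q'w)-f'w$ vanishes in positions $1,\dots,i$, and
$$\tilde wy=f^2e^{-Q}\,(e^Qwy/f)'.$$
If $\tilde wy\equiv0$, then by analyticity $wy$ is a constant multiple of $fe^{-Q}$. Otherwise $\tilde wy$ has finitely many zeros by downward induction on $i$, and Rolle's theorem finishes the proof. ∎

### 4.2 Isolating the Leading Coefficient

Throughout this subsection, $n\ge2$ and $Z\ge2^{C_0n^3}$ for a large absolute constant $C_0$. Let $\Omega$ be an $n\times n$ face system of height $Z$. Let $w$ be a real polynomial row of degree at most $r\le n$ with $\|w\|\le Z$, and let $a$ be its coefficient of $t^r$. Put $w_i=\mathcal D^iw$. For $i\le n$ we have $\deg w_i\le n+i$ and $\|w_i\|\le Z^{2i+1}$.

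**Lemma 4.3.** For every $z\in[-1,1]$ outside a set of measure $1/(2Z)$, there are real numbers $|\xi_i|\le Z^{n^{O(1)}}$ such that $a-\sum_{i<n}\xi_iw_i(z)$ has $\ell_1$ norm at most $1/(2Z)$.

*Proof.* The symbol $\lesssim$ hides factors $2^{O(n^3)}$. By the choice of $C_0$, these are smaller than $\sqrt Z$. With $C_1$ a large absolute constant, set
$$q=2n^2,\qquad R=Z^3,\qquad\Theta=R^{C_1q^3},\qquad\theta=\Theta^{-n^2-1}.$$

**Step 1: an almost invariant span.** Let $\omega^{(j)}=w_0\wedge\dots\wedge w_{j-1}$, with $\omega^{(0)}=1$. These polynomials have degree at most $q$, and $\omega^{(n+1)}=0$. Let $j\le n$ be the least index with $\|\omega^{(j+1)}\|\le\theta^{j+1}\|\omega^{(j)}\|$. If $j=0$, take $\xi=0$. Otherwise put $\omega=\omega^{(j)}$. By minimality,
$$\|\omega^{(j)}\|\ge\theta^{n^2},\qquad\|\omega^{(j-1)}\|\,\|\omega^{(j+1)}\|\le\theta\|\omega\|^2 .$$

Extend $\mathcal D$ to exterior powers by the Leibniz rule. In coordinates indexed by $j$-element sets,
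$$(\mathcal D\omega)_J=\omega_J'-(\alpha_Jt+\beta_J)\omega_J+\sum_Ic_{IJ}\omega_I .$$
Here $\alpha_J$ and $\beta_J$ are sums over $J$. Each nonzero $c_{IJ}$ equals $\pm c_{ii'}$, where $J$ is obtained from $I$ by replacing $i$ with some $i'>i$. In particular $|c_{IJ}|\le Z$ and $c_{IJ}^2\le\max(\alpha_J-\alpha_I,0)$.

We have $\omega=\omega^{(j-1)}\wedge w_{j-1}$ and $\mathcal D\omega=\omega^{(j-1)}\wedge w_j$. At any complex $t$, project $w_{j-1}$ and $w_j$ orthogonally to $w_0,\dots,w_{j-2}$. This shows that the Gram determinant of the pair $\omega,\mathcal D\omega$ is $|\omega^{(j-1)}|^2|\omega^{(j+1)}|^2$. Lagrange's identity and Cauchy's estimate on the unit circle then give
$$\|\omega_I(\mathcal D\omega)_J-\omega_J(\mathcal D\omega)_I\|\lesssim\theta\|\omega\|^2\qquad\text{for all }I,J. \tag{5}$$

**Step 2: a rational approximate solution.** Let $\operatorname{lev}(I)=\sum_{i\in I}i\le n^2$. Choose $I_0$ to maximize $\|\omega_I\|\Theta^{-\operatorname{lev}(I)}$, and put $p=\omega_{I_0}$. Then $\|\omega\|\le\Theta^{n^2}\|p\|$, and $\|\omega_I\|\le\|p\|/\Theta$ whenever $c_{II_0}\ne0$.

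Subtract $\alpha_{I_0}$ from every $\alpha_J$ and $\beta_{I_0}$ from every $\beta_J$, keeping the same names. Call the resulting operator $\nabla$. By (5) with $I=I_0$, the polynomial
$$e=p\nabla\omega-p'\omega$$
has norm $\lesssim(Z/\Theta)\|p\|\|\omega\|$. It is bilinear in $(p,\omega)$, so we may rescale $p$ and $\omega$ *separately* to have norm $1$. Then $\|e\|\le Z^2/\Theta$, and $f=\omega/p$ satisfies $\nabla f=e/p^2$. In coordinates,
$$(\alpha_Jt+\beta_J)\,p\,\omega_J=(p\omega_J'-p'\omega_J)+p\sum_Ic_{IJ}\omega_I-e_J. \tag{6}$$

**Step 3: $f$ is nearly constant on a large circle.** As $T$ grows, the degree attaining the maximum in $\|\omega\|_T$ changes at most $q$ times, and likewise for $p$. So one of the intervals $(R^{5i},R^{5i+5})$ with $1\le i\le2q+1$ contains no change. Put $T=R^{5i+2}$ and $U=RT$. At both radii, one term of $\omega$, of degree $g$, exceeds all its other terms by a factor $R$. The same holds for one term of $p$, of degree $g_0$. We claim that $g=g_0$.

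We have $\|e\|_U\le U^{-2}$ and $\|p\|_U\ge1$. So (6) and Fact 3.4 give
$$(|\alpha_J|U+|\beta_J|)\|\omega_J\|_U\lesssim\frac{\|\omega_J\|_U}U+\max_I|c_{IJ}|\,\|\omega_I\|_U+U^{-2}. \tag{7}$$

Call $J$ *low* if $\alpha_J<-(Z/U)^2$. If $J$ is low and $c_{IJ}\ne0$, then $I$ is low and $|c_{IJ}|\le\sqrt{|\alpha_I|}$. Let $X$ be the maximum of $\sqrt{|\alpha_J|}\,\|\omega_J\|_U$ over low $J$. At a maximizer, (7) gives $ZX\lesssim X+U^{-2}$, so $X\le U^{-2}$. Hence every low $I$ has $\|\omega_I\|_U\le1/(ZU)$, and therefore $|c_{IJ}|\,\|\omega_I\|_U\le1/U$ for every $J$.

Now let $J$ be a largest coordinate of the dominant coefficient of $\omega$. At both radii, $\omega_J$ has the same norm as $\omega$, and this norm is at least $1$. If $I$ is not low, then $|c_{IJ}|\le\sqrt{|\alpha_J|}+Z/U$. So (7) gives
$$|\alpha_J|U+|\beta_J|\lesssim\sqrt{|\alpha_J|}+Z/U .$$
Solving this quadratic inequality shows that $\sqrt{|\alpha_J|}\lesssim Z/U$. Consequently $|\alpha_J|U+|\beta_J|\lesssim Z/U$, and $|c_{IJ}|\lesssim Z/U$ for every $I$ that is not low.

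Reading (6) at the smaller radius $T$, we obtain
$$\|p\omega_J'-p'\omega_J\|_T\lesssim(Z/U)\,\|p\|_T\|\omega\|_T .$$
The term of degree $g+g_0-1$ on the left has size at least $(|g-g_0|-O(q^2/R))\,\|p\|_T\|\omega\|_T/T$. Thus $|g-g_0|\lesssim Z/R$, which forces $g=g_0$.

Let $u$ be the ratio of the dominant coefficients of $\omega$ and $p$. We have shown that
$$|f(t)-u|\lesssim|u|/R\quad\text{for }|t|=T. \tag{8}$$
Also $|u|\ge\|\omega\|_T/\|p\|_T\ge T^{-q}$.

**Step 4: the poles of $f$ are negligible.** The polynomial $p$ has $|p|\ge1/2$ on $|t|=T$. Let $\pi$ be its monic factor containing the roots in $|t|<T$, and let $m=\deg\pi$. The commutator of $\nabla$ with multiplication by $\pi$ is multiplication by $\pi'$. Iterating this $m$ times and applying the result to $f$ gives
$$m!\,f=\nabla^m(\pi f)+\sum_{i=1}^m(-1)^i\binom mi\nabla^{m-i}\big(\pi\,\nabla^{i-1}(e/p^2)\big).$$
The first term on the right is holomorphic on $|t|\le T$.

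By the rule $\nabla(v/p^s)=(p\nabla v-sp'v)/p^{s+1}$, the sum equals $\tilde e/p^{m+1}$, where $\deg\tilde e=O(q^2)$ and $\|\tilde e\|\le T^{O(q)}/\Theta$. Wherever $|t|\le T$ and $|p(t)|\ge R^{-q}$, the sum is therefore at most $T^{O(q^2)}/\Theta$. Since $T\le R^{O(q)}$, this is at most $|u|/R$ once $C_1$ is large.

These points include the circle $|t|=T$. Applying the maximum principle to $\nabla^m(\pi f)/m!-u$ shows that (8) holds at all of them. By Fact 3.4, it thus holds at every $z\in[-1,1]$ outside a set of measure $8q/R\le1/(2Z)$.

**Step 5: conclusion.** We have $w(T)\wedge f(T)=0$ and $|w(T)/T^r-a|\lesssim Z/T$. Using (8) first at $T$ and then at $z$ gives
$$|a\wedge f(z)|\lesssim(Z/R)\,|f(z)|.$$
Since $f(z)$ is a nonzero multiple of $w_0(z)\wedge\dots\wedge w_{j-1}(z)$, the distance from $a$ to the span of these vectors is $\lesssim Z^{-2}$.

Undoing the rescaling, $|\omega^{(j)}(z)|\ge\theta^{n^2}R^{-q}T^{-q}/2=Z^{-n^{O(1)}}$. Cramer's rule now bounds the coefficients of the projection of $a$ by $Z^{n^{O(1)}}$. ∎

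**Corollary 4.4.** There is an absolute constant $C$ such that the following holds with $\zeta=Z^{-n^C}$. Let $y$ be $C^1$ on a subinterval of $[-1,1]$, with $\|y\|_\infty\le1$ and $\|y'-\Omega y\|_\infty\le\zeta$. Then the set where $|ay|\ge1/Z$ and $|wy|\le\zeta$ has measure at most $1/Z$.

*Proof.* Put $m_i=w_iy$ and $H=Z^{2n+2}$. Then $|m_n|\le H$, and $|m_i'-m_{i+1}|\le H\zeta$ for $i<n$. Discard the exceptional set of Lemma 4.3. At every remaining point $z$ with $|ay(z)|\ge1/Z$, that lemma gives $\max_{i<n}|m_i(z)|\ge\vartheta$, where $\vartheta=Z^{-n^{O(1)}}$.

Cut the interval into $O(1/h)$ pieces of length at most $h=\vartheta Z^{-2n}/(3H\,n!)$. Choose $C$ so that $n\zeta<h^n$. On a piece containing such a point $z$, repeated integration gives
$$|m_0(z+hs)-Q(s)|\le Hh^n+nH\zeta\le2Hh^n,\qquad Q(s)=\sum_{i<n}m_i(z)\frac{(hs)^i}{i!}.$$
We have $\|Q\|\ge\vartheta h^{n-1}/n!$. Fact 3.4 with $\mu=Z^{-2}$ gives $|Q(s)|\ge3Hh^n$, and hence $|m_0|>\zeta$, outside a set of $s$ of measure $8n/Z^2$. The total measure is at most $1/(2Z)+O(n/Z^2)\le1/Z$. ∎

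### 4.3 Removing the Height Bound

The next statement assumes nothing about the angles or speeds of the faces.

**Proposition 4.5.** Suppose the family has at most $N$ faces in all, where $N\ge2$, and let $1\le r\le N$. Define $\mathbf A(t)$ and $\mathbf B(t)$ as in (4), from any constant $r\times r$ matrices $\mathbf A_\sigma,\mathbf B_\sigma$ of norm at most $2+\kappa_\sigma$. There is $b=N^{O(r)}$ such that, for every $0<\rho\le1/2$, the set
$$\big\{t\in[-1,1]:\ |\det\mathbf A(t)|\ge\rho,\ \ |\det(t\mathbf A(t)+\mathbf B(t))|\le\rho^b\big\}$$
has measure at most $\rho$.

*Proof.* Let $n=N^r$, let $K=\rho^{-C_2n^3}$ for a large absolute constant $C_2$, and let $Z=K^{3r}$. Then $e^{-K/4}\le\zeta/2$, with $\zeta$ as in Corollary 4.4.

Call $\sigma$ *far* if $\kappa_\sigma>K$. If a far face has $|p_\sigma(t)|^2\le\kappa_\sigma$ for some $t\in[-1,1]$, then $|\dot p_\sigma|\ge\kappa_\sigma/4$. Such times therefore form an interval of length at most $8/\sqrt K$. Remove these intervals and the critical times. At most $N+1$ intervals remain, and on them every far face satisfies
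$$(2+\kappa_\sigma)G_\sigma\le(2+\kappa_\sigma)e^{-\kappa_\sigma/2}\le e^{-K/3}.$$

Let $g$ be the vector of masses of the other faces, padded with zeros to length $N$. Delete the far faces from (3), and note that $|\dot h_{\sigma\sigma'}|\le\kappa_{\sigma'}$. We find that $g$ solves a face system of height $K^2$ up to error $Ne^{-K/3}$. So $y=g^{\otimes r}$ solves an $n\times n$ face system of height $Z$ up to error $rNe^{-K/3}\le\zeta$.

By multilinearity in the rows,
$$\det\sum_{\sigma\text{ not far}}(t\mathbf A_\sigma+\mathbf B_\sigma)g_\sigma=w(t)\,y,\qquad\det\sum_{\sigma\text{ not far}}\mathbf A_\sigma g_\sigma=a\,y.$$
Here $w$ has degree at most $r$, its coefficient of $t^r$ is $a$, and $\|w\|\le2^r(2+K)^r\le Z$ by Hadamard's inequality. Restoring the far faces changes each determinant by at most $(4NK)^{r+1}e^{-K/3}\le\zeta/2$.

Choose $b=n^{O(1)}$ with $\rho^b\le\zeta/2$. By Corollary 4.4 on each interval, the set has measure at most $8N/\sqrt K+(N+1)/Z\le\rho$. ∎

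## 5 Filtered PCA with One Threshold

In Sections 5.1 and 5.2 we work in a copy of $\mathbb R^k$ containing $V$, with the polyhedra
$$P_C=\{(x,t):x\in C,\ t\le\langle u_C,x\rangle+b_C\}.$$
Each has at most $2^{S+1}$ faces, so there are at most $N$ in all. At a noncritical time, their slices tile $\{F>t\}$ up to a null set. So (4) gives $\mathbf M_t=t\mathbf A(t)+\mathbf B(t)$.

Facets that come from walls of $C$ do not move. If $u_C\ne0$, the facet on the graph of $F$ has normal $-u_C/|u_C|$ and offset $(b_C-t)/|u_C|$. Since $F$ is continuous, the slices of these graph facets make up $\partial_t$. Therefore
$$\mathbf A(t)=\int_{\partial_t}\frac{\nu\nu^\top}{|\nabla F|}\,\gamma. \tag{9}$$

### 5.1 The Exact Statement

*Proof of Theorem 1.2.* Fix one of the finitely many maximal open intervals of noncritical times. On it, $V_t$ is a fixed space, namely the span of those $u_C$ whose graph facet has a nonempty slice. Let $r$ be its dimension. By (1), we may assume $r\ge1$ and compress all matrices to $V_t$. Then $\det\mathbf A(t)>0$ by (9).

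Shift the output bias so that the interval meets $(-1,1)$. Proposition 4.5 with $\rho\to0$ shows that $\det\mathbf M_t$ is not identically zero on the interval. This determinant has the form $w(t)\,G(t)^{\otimes r}$, so it has finitely many zeros by Lemma 4.2. This proves the first claim.

If $F$ is bias-free, the cells of $|F|$ are cones. Each cone with nonzero gradient meets every level $\tau>0$ in its interior. So for the network $|F|$ we have $V_\tau=V$ for all $\tau>0$. ∎

### 5.2 The Quantitative Statement

**Lemma 5.1.** Let $F$ be $1$-Lipschitz and $0<\rho\le1/(9N^2)$. There is $b=N^{O(k)}$, independent of $\rho$, such that for all $t$ outside a set of measure $\rho$ and all $r\le k$,
$$s_r(\mathbf \Sigma_t)\ge\rho\quad\Longrightarrow\quad s_r(\mathbf M_t)\ge\rho^b .$$

*Proof.* We may assume $F(0)=0$. By (2), the hypothesis fails for $|t|>1/\rho$. For the other times, pass to the network $\rho F$ and the threshold $\rho t\in[-1,1]$. This changes neither $\mathbf M_t$ nor $\mathbf \Sigma_t$, and (9) gives $\mathbf A\succeq\mathbf \Sigma_t$.

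If $s_r(\mathbf \Sigma_t)\ge\rho$, the principal $r\times r$ minors of $\mathbf A$ sum to at least $\rho^r$. So one of them is at least $2^{-k}\rho^k$. Apply Proposition 4.5 to every principal submatrix, with parameter $2^{-k}\rho^{k+2}$. After the rescaling is undone, the exceptional times have total measure at most $\rho$.

At every other time, the corresponding minor of $\mathbf M_t$ has absolute value at least $\rho^{N^{O(k)}}$. Since $\|\mathbf M_t\|_{\rm op}\le1$, that absolute value is at most $s_r(\mathbf M_t)$. ∎

*Proof of Theorem 1.3.* Let $\rho_0=\eta/(9N^2)$ and $\rho_{i+1}=\rho_i^{2b+1}$. Apply Lemma 5.1 with each of $\rho_0,\dots,\rho_k$. This discards measure at most $2\rho_0\le\eta$.

Fix a remaining $t$. For some $0\le i\le k$, the matrix $\mathbf \Sigma_t$ has no eigenvalue in $[\rho_{i+1},\rho_i)$. Let $\Pi$ project onto its eigenvectors with eigenvalue at least $\rho_i$, and let $r$ be the rank of $\Pi$. If $r=0$, we are done. Otherwise (1) gives
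$$\|\mathbf M_t(\mathrm{Id}-\Pi)\|_{\rm op}\le\sqrt{N\rho_{i+1}}\le\rho_i^b/2,$$
so $s_r(\mathbf M_t\Pi)\ge\rho_i^b/2$. For a unit vector $v$, it follows that
$$|\Pi v|\le2\rho_i^{-b}\,|\mathbf M_t\Pi v|\le2\rho_i^{-b}\big(|\mathbf M_tv|+\sqrt{N\rho_{i+1}}\big).$$
Hence
$$v^\top\mathbf \Sigma_tv\le N|\Pi v|^2+\rho_{i+1}\le8N\rho_i^{-2b}|\mathbf M_tv|^2+9N^2\rho_i .$$
The last term is at most $\eta$. Also $8N\rho_k^{-2b}\le\eta^{-E}$ for some $E=O((2b+1)^{k+1}\log N)=2^{O(k^2S)}$. ∎

### 5.3 Learning in One Round

> **Algorithm 1: OneShotPCA$(\eta)$**
> 1. Estimate $\mathbf M_t$ by its empirical version $\hat{\mathbf M}$, within $\lambda=\eta^{(E+1)/2}/3$.
> 2. Return a $k$-dimensional $W$ with $\|\hat{\mathbf M}\Pi_{W^\perp}\|_{\rm op}\le2s_{k+1}(\hat{\mathbf M})$.

Since $\mathbf M_t$ has rank at most $k$, the output satisfies $\|\mathbf M_t\Pi_{W^\perp}\|_{\rm op}\le3\lambda$. If $t$ is not exceptional in Theorem 1.3, then
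$$v^\top\mathbf \Sigma_tv\le2\eta\quad\text{for every unit }v\perp W. \tag{10}$$

*Proof of Theorem 1.5.* Take $\eta=\min(\ell\delta/2,\ \varepsilon^2/(512kN))$. The threshold is exceptional with probability at most $\delta/2$. Otherwise, by (10), Cauchy–Schwarz and $\operatorname{rank}\mathbf \Sigma_t\le k$,
$$\Gamma(W)\le\sqrt{2kN\eta}\le\varepsilon/16 .$$
Now apply Corollary 3.3. The resource bounds follow from Fact 3.1, since a product with $\hat{\mathbf M}$ costs $O(d)$ operations per sample. ∎

*Proof of Corollary 1.7.* Let $\tau_0=\varepsilon/(6kN^2)$ and draw $\tau$ uniformly from $[\tau_0,2\tau_0]$. Run Algorithm 1 on $|F|$ with $\eta=\delta\tau_0^{2k+1}/2$. Then $\tau$ is exceptional with probability at most $\delta/2$.

In $\mathbb R^k$, homogeneity gives $\partial_s=(s/\tau)\partial_\tau$. So $\mathbf \Sigma_s\preceq(s/\tau)^{k-1}\mathbf \Sigma_\tau$ for $s\ge\tau$. Apply the coarea formula, split the integral at $\tau$ and $1/\tau$, and use (1) and (2) on the outer ranges:
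$$\mathbb E[\nabla F\nabla F^\top]\preceq\int_0^\infty\mathbf \Sigma_s\,ds\preceq2N^2\tau\,\mathrm{Id}+\tau^{-2k}\mathbf \Sigma_\tau .$$
The left side has rank at most $k$. By the Gaussian Poincaré inequality and (10),
$$\mathbb E\,(F-\mathbb E[F\mid\Pi_Wx])^2\le\mathbb E\,|\Pi_{W^\perp}\nabla F|^2\le3kN^2\tau\le\varepsilon.\qquad∎$$

### 5.4 Every Nonzero Threshold

We now prove Theorem 1.6. Multiply $F$ by $\tau/t$, and complement the labels if $t<0$. The network stays bias-free and $1$-Lipschitz, and almost surely the label is $Y=\mathbb 1[F>\tau]$.

Let $W$ be a subspace of dimension at most $k$. Write $x_W=\Pi_Wx$, and let $H_{\mathbf j}$ be the normalized Hermite polynomials on $W$. For a cutoff $L$, put $\psi_{\mathbf j}=H_{\mathbf j}\,\mathbb 1[|H_{\mathbf j}|\le L]/L$ and
$$\mathbf M^W_{\mathbf j}=\Pi_{W^\perp}\,\mathbb E\big[Y\,\psi_{\mathbf j}(x_W)\,(xx^\top-\mathrm{Id})\big]\,\Pi_{W^\perp}.$$

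**Lemma 5.2.** There are parameters $D,L,1/\lambda\le(2/(\varepsilon\tau))^{N^{O(1)}}$, independent of $F$ and $W$, with the following property. If $\Gamma(W)>\varepsilon/16$, then $\|\mathbf M^W_{\mathbf j}\|_{\rm op}\ge\lambda$ for some $\mathbf j$ of degree at most $D$.

*Proof.* Let $V'=\Pi_{W^\perp}V$. The label depends only on $x_W$ and $z=\Pi_{V'}x$. Define
$$m(x_W)=\mathbb E_z\big[Y\,(|z|^2-\dim V')\big].$$
Let $\operatorname{per}(x_W)\le N$ be the Gaussian surface area of $\{z\in V':F(x_W+z)>\tau\}$. Slicing each boundary facet shows that $\mathbb E\operatorname{per}(x_W)=\Gamma(W)$.

*Restriction to a ray.* Put $\rho=\varepsilon\tau/(128kN)$. Fix a unit vector $v\in W$, or $v=0$ if $W=0$. The function $\tilde F(z,s)=F(z+sv/\rho)$ is a bias-free network on $V'\times\mathbb R$. Its cells $C$ are cones, on which $\tilde F=\langle u_C,z\rangle+c_Cs$ with $|u_C|\le1$.

Apply (4) to the nonempty polyhedra $C\cap\{\tilde F\ge\tau\}$, with time $s$, and take traces. For almost every $s$,
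$$m(sv/\rho)=s\operatorname{tr}\mathbf A(s)+\operatorname{tr}\mathbf B(s),\qquad\operatorname{tr}\mathbf B(s)=-\sum_P\sum_{\sigma\lessdot P}h_{P\sigma}(0)\,G_\sigma(s).$$
Walls of cones pass through the origin, so they have $h_{P\sigma}(0)=0$. Facets in $\{\tilde F=\tau\}$ have $h_{P\sigma}(0)=-\tau/|u_C|\le-\tau$, and they cover the boundary of the slice. Thus
$$\operatorname{tr}\mathbf B(s)\ge\tau\operatorname{per}(sv/\rho).$$

Apply Proposition 4.5 to the traces, with $r=1$ and parameter $\rho^2$. For $s\in[-1,1]$ outside a set of measure $\rho^2$, the bound $|m|\le\rho^{2b}$ implies $|\operatorname{tr}\mathbf A|<\rho^2$. It then also implies $\operatorname{per}\le2\rho^2/\tau$.

*Averaging over rays.* Suppose $W\ne0$. The radius $|x_W|$ is independent of the direction, has density at most $1$, and exceeds $1/\rho$ with probability at most $k\rho^2$. By Markov's inequality,
$$\varepsilon/16<\Gamma(W)\le2\rho^2/\tau+N\big(\rho+k\rho^2+\rho^{-2b}\,\mathbb E|m|\big).$$
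So $\mathbb E|m|\ge\lambda_0:=\rho^{2b}\varepsilon/(32N)$. If $W=0$, then $\mathbf A=0$, and $m\ge\tau\Gamma(W)\ge\lambda_0$ directly.

*Finding a test function.* The functions $H_{\mathbf j}(x_W)(|z|^2-\dim V')$ are orthogonal and have squared norm at most $2k$. Each lies in the Hermite level of degree $\deg H_{\mathbf j}+2$. By Fact 3.2, the Hermite weight of $m$ above degree $D$ is $O(kN/\sqrt D)$. This is at most $\lambda_0^2/2$ for $D=O(k^2N^2/\lambda_0^4)$.

Hence some $\mathbf j$ of degree at most $D$ has $|\mathbb E[mH_{\mathbf j}]|\ge\lambda_1:=\lambda_0/(2(D+1)^k)$. Since $|m|\le2k$, cutting off at $L=4k/\lambda_1$ changes this expectation by at most $2k/L=\lambda_1/2$. Therefore
$$|\operatorname{tr}(\Pi_{V'}\mathbf M^W_{\mathbf j})|=|\mathbb E[m\psi_{\mathbf j}]|\ge\lambda_1/(2L),$$
and $\lambda=\lambda_1/(2kL)$ works. ∎

> **Algorithm 2: AdaptivePCA**
> 1. Set $W=0$ and $\mu=(\lambda/(10N))^{k+2}$.
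> 2. From fresh samples, estimate each $\mathbf M^W_{\mathbf j}$ of degree at most $D$ within $\mu$, by a matrix $\hat{\mathbf M}_{\mathbf j}$ supported on $W^\perp$.
> 3. By the power method, find unit vectors $v_{\mathbf j}$ with $|\hat{\mathbf M}_{\mathbf j}v_{\mathbf j}|\ge\|\hat{\mathbf M}_{\mathbf j}\|_{\rm op}/2$.
> 4. If some $|\hat{\mathbf M}_{\mathbf j}v_{\mathbf j}|\ge\lambda/4$, add that one vector $\hat{\mathbf M}_{\mathbf j}v_{\mathbf j}$ to $W$ and go to step 2. Otherwise return $W$.

*Proof of Theorem 1.6.* We first show that at most $k$ vectors are added. Let $\Delta=\|\Pi_{V^\perp}\Pi_W\|_{\rm op}$, which starts at $0$. Integrating by parts along $W^\perp$ gives
$$\mathbf M^W_{\mathbf j}=\Pi_{W^\perp}\Big(\int_{\partial_\tau}\psi_{\mathbf j}\,\nu x^\top\gamma\Big)\Pi_{W^\perp}.$$
Since $\nu\in V$, we have $\Pi_{V^\perp}\Pi_{W^\perp}\nu=-\Pi_{V^\perp}\Pi_W\nu$. Hence $\|\Pi_{V^\perp}\mathbf M^W_{\mathbf j}\|_{\rm op}\le N\Delta$. Adding a vector therefore replaces $\Delta$ by at most
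$$\Delta+4(N\Delta+\mu)/\lambda\le(10N/\lambda)\max(\Delta,\mu).$$
After $k+1$ additions we would have $\Delta<1$. This is impossible, because a $(k+1)$-dimensional space contains a unit vector orthogonal to $V$.

When the algorithm stops, every $\|\mathbf M^W_{\mathbf j}\|_{\rm op}$ is less than $\lambda/2+\mu<\lambda$. By Lemma 5.2, $\Gamma(W)\le\varepsilon/16$, and Corollary 3.3 applies. Both $1/\mu$ and $(D+1)^k$ are at most $(2/(\varepsilon\tau))^{2^{O(S)}}$. Fact 3.1 and a union bound give the stated resources and success probability. ∎

## A Deferred Proofs

### A.1 Exceptional Thresholds Exist

Let $F=\phi(|x_2|-|x_1|)+2\phi(|x_1|-2|x_2|)$, a nonnegative bias-free network with $V=\mathbb R^2$. By symmetry, $\mathbf M_\tau$ is diagonal.

As $\tau\downarrow0$, the set $\{F>\tau\}$ tends to a union of two double cones. In polar coordinates, $(\mathbf M_\tau)_{22}\to\frac1{2\pi}(2-\frac85)>0$.

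As $\tau\to\infty$, the conditional law of $x$ given $F>\tau$ concentrates near $(\pm\tau/2,0)$, and $\mathbb E[x_2^2\mid F>\tau]\to0$. So $(\mathbf M_\tau)_{22}<0$ for large $\tau$. By continuity, $\mathbf M_\tau e_2=0$ for some $\tau>0$.

### A.2 Piecewise Linearity Is Necessary

Let $c$ be a nonzero smooth function supported in $(1/4,3/4)$, with small $C^1$ norm. For $0\le a<1$, the bands $\mathcal B_a=\{v\in\mathbb S^2:|v_3-c(a)|<a\}$ are nested. Under the uniform probability measure on the sphere, $\mathcal B_a$ has measure $a$, and
$$I(a):=\int_{\mathcal B_a}v_3^2=a\,c(a)^2+a^3/3 .$$

Define $R$ by $R(0)=1$ and $(\log R)'=I'/(a-3I)$. This derivative equals $a/(1-a^2)$ off the support of $c$, and it is positive on that support because $c$ is small. So $R$ increases to infinity. By construction, $(R^3I)'=aR^2R'$.

Let $F$ be the positively homogeneous function equal to $1/R(a)$ on the circles $v_3=c(a)\pm a$, and to $0$ at the poles. Near the equator and the poles, it is a multiple of $\sqrt{x_1^2+x_2^2}$. Elsewhere it is smooth, so it is Lipschitz.

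The set $\{F>\tau\}$ meets the sphere of radius $\tau R(a)$ in a scaled copy of $\mathcal B_a$. Hence $(\mathbf M_\tau)_{33}$ is proportional to
$$\int_0^1(\tau^2R^2I-a)\,R^2R'\,e^{-\tau^2R^2/2}\,da=-\Big[R^3I\,e^{-\tau^2R^2/2}\Big]_0^1=0 .$$
By rotational symmetry about the third axis, $\mathbf M_\tau e_3=0$ for *every* $\tau>0$. But $\{F>\tau\}$ is not symmetric under $x_3\mapsto-x_3$, so the label depends on $x_3$.

### A.3 The Exponent Must Be Exponential in the Size

Let $h=2^{-m}$. Define $F(x)=\operatorname{dist}(x,2h\mathbb Z)$ for $|x|\le1/h$, and $F(x)=0$ otherwise. This is a rescaled iterate of the tent map, so it is a $1$-Lipschitz network of size $S=O(m)$ [Tel16].

For $0<t<h$, the label $Y_t$ agrees on $[-1/h,1/h]$ with a bounded $2h$-periodic function. The Fourier transform of $(x^2-1)\gamma$ is $-\xi^2e^{-\xi^2/2}$. Expanding the periodic function in a Fourier series therefore gives $|\mathbf M_t|\le e^{-\Omega(4^m)}$.

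On the other hand, $\mathbf \Sigma_t=\sum_{F(x)=t}\gamma(x)\ge1$ for large $m$. With $\eta=h/2$, some $t\in(0,h)$ must satisfy the inequality of Theorem 1.3. This forces $E=\Omega(4^m/m)=2^{\Omega(S)}$.
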